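# Kronecker Structured Scatter Estimation under Elliptical Distributions: A Short Proof of the Matched and Mismatched Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mériaux, Ren, Breloy, El Korso and Forster estimate a Kronecker product of linearly structured scatter matrices by fitting it, with weighted least squares, to an unstructured M-estimate. For i.i.d. centered complex elliptical samples of fixed dimension whose scatter matrix has this structure, and under the usual conditions on the M-estimator, they show that the fit is consistent up to a scale factor and asymptotically Gaussian. They also show that it attains the matched or misspecified Cramér-Rao bound when the M-estimator derives from the assumed likelihood. We give a short proof of these results. After whitening, the fit keeps, to first order, some coordinates of the initial error and deletes the others. In the same coordinates, the information matrices are diagonal. This removes the singular Hessian, the pseudo-inverse formula and the block inversions of the original proof. The argument holds uniformly in the number of reweighting iterations, and it also covers shape matrix estimation.

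**Index Terms**—Kronecker product, M-estimators, elliptical distributions, orthogonal projection, misspecified Cramér-Rao bound.

## I. Introduction

Separable covariance models describe data indexed by two factors, such as transmit and receive antennas. Each factor may obey linear constraints of its own, for example a Toeplitz structure. For Gaussian data, Werner, Jansson and Stoica [2] showed that a weighted fit of the sample covariance matrix estimates such a Kronecker Product (KP) efficiently. Mériaux *et al.* [1] extended this approach to Complex Elliptically Symmetric (CES) data [3]. Their main result, [1, Theorems 2 and 3], gives the Gaussian limit of the estimator in closed form and identifies its covariance with the Cramér-Rao Bound (CRB), or with the Misspecified CRB (MCRB) when the density generator is wrong.

Their proof works with the parameters of the two factors, which are not identifiable. The limiting Hessian is therefore singular, and its pseudo-inverse is evaluated with a theorem of Meyer [4]. The bounds need two further calculations, based on Schur complements, the Sherman-Morrison formula and an identity from [5]. The misspecified information matrices and the pseudo-true parameter rest on [6], [7]. We know of no other proof of the full statement.

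Several ideas used below are known from related problems. Linearizing a least-squares fit on a tangent space is classical; see Shapiro [8] for overparameterized models. Shapiro and Browne [9] used invariance under scaling to carry Gaussian covariance fitting over to elliptical data. Tyler [10] explained the two-constant form of the limiting covariance of scatter estimates, and Lopuhaä [11] obtained its analogue for real linear structures by projection. For real KP models with unconstrained factors, the orthogonal splitting into one scale and two shapes appears in McCormack and Hoff [12], and a related product geometry in Bouchard *et al.* [13]. Virta and Matsuda [14] linearize the Gaussian KP maximum likelihood estimate. None of these results is invoked in our proofs.

Our contribution is a direct proof, which rests on two facts:

- Every reweighted fit equals, up to a quadratic remainder, one fixed orthogonal projection of the initial estimate. This deterministic statement gives consistency, the limit law and the behavior of all iterates at once.
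- One orthonormal basis diagonalizes this projection, the covariance of the initial estimate, and both information matrices. Efficiency then reduces to two scalar identities.

Apart from textbook limit theorems, the only result we import is the asymptotic normality of the *unstructured* M-estimator, which is also the starting point of [1].

Sections II and III set out the model and the estimator. Sections IV and V prove the limit law and the efficiency. Section VI treats shape matrices.

Hermitian matrices form a real Euclidean space with inner product $\mathrm{Tr}(\mathbf{XY})$ and Frobenius norm $\|\cdot\|$. We use the same symbol for a linear map on this space and for the matrix acting on $\mathrm{vec}(\mathbf X)$. We write $\mathbf W_{\mathbf X}=\mathbf X^T\otimes\mathbf X$, and $\mathbf K_{m,m}$ is the commutation matrix. The centered complex Gaussian law with covariance $\boldsymbol\Sigma$ and pseudo-covariance $\boldsymbol\Omega$ is $\mathcal{GCN}(\mathbf 0,\boldsymbol\Sigma,\boldsymbol\Omega)$. The partial traces are the linear maps with $\mathrm{Tr}_1(\mathbf A\otimes\mathbf B)=\mathrm{Tr}(\mathbf A)\mathbf B$ and $\mathrm{Tr}_2(\mathbf A\otimes\mathbf B)=\mathrm{Tr}(\mathbf B)\mathbf A$.

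## II. Background and Problem Setup

### A. Data Model

The observations $\mathbf y_1,\dots,\mathbf y_K\in\mathbb C^m$ are i.i.d., with density proportional to $|\mathbf R_e|^{-1}g(\mathbf y^H\mathbf R_e^{-1}\mathbf y)$. Equivalently,

$$\mathbf y=\sqrt Q\,\mathbf R_e^{1/2}\mathbf v,$$

where $\mathbf v$ is uniform on the complex unit sphere and $Q$ is independent of $\mathbf v$, with density proportional to $s^{m-1}g(s)$. The assumed density $f(\mathbf y;\mathbf R)$ has the same form, with a generator $g_{\rm mod}$ that may differ from $g$. The dimension $m=np$ is fixed and $K\to\infty$.

### B. Structure of the Scatter Matrix

Let $\mathcal A$ and $\mathcal B$ be real linear spaces of Hermitian matrices of sizes $n$ and $p$. They are parameterized by $\mathrm{vec}(\mathbf A)=\mathbf P_A\boldsymbol\theta_A$ and $\mathrm{vec}(\mathbf B)=\mathbf P_B\boldsymbol\theta_B$, where $\boldsymbol\theta=(\boldsymbol\theta_A,\boldsymbol\theta_B)\in\mathbb R^{n_A+n_B}$ and $\mathbf P_A,\mathbf P_B$ have full column rank. The model is

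$$\mathcal M=\{\mathbf A\otimes\mathbf B:\ \mathbf A\in\mathcal A,\ \mathbf B\in\mathcal B\}.$$

We assume $\mathbf R_e=\mathbf A_e\otimes\mathbf B_e$, with positive definite $\mathbf A_e\in\mathcal A$ and $\mathbf B_e\in\mathcal B$. The vectorizations of these matrices are $\mathbf r_e,\mathbf a_e,\mathbf b_e$.

When $\mathbf R\in\mathcal M$ has nonzero trace, the constraint

$$\text{(C)}\qquad \mathrm{Tr}(\mathbf A)=n$$

can be met by rescaling the factors. They are then smooth functions of $\mathbf R$:

$$\mathbf A=n\,\mathrm{Tr}_2(\mathbf R)/\mathrm{Tr}(\mathbf R),\qquad \mathbf B=\mathrm{Tr}_1(\mathbf R)/n.\tag{1}$$

### C. Cramér-Rao Bounds

The *pseudo-true* scatter matrix minimizes the Kullback-Leibler divergence from the true density to $f(\cdot\,;\mathbf R)$ over the model. Let $\boldsymbol\eta$ be affine coordinates on the set of parameters satisfying (C). At the pseudo-true point, put

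$$\mathbf J=\frac{\partial\,\mathrm{vec}(\mathbf R)}{\partial\boldsymbol\eta^T},\qquad
\boldsymbol\Gamma=-\mathbb E\left[\frac{\partial^2\log f}{\partial\boldsymbol\eta\,\partial\boldsymbol\eta^T}\right],\qquad
\boldsymbol\Upsilon=\mathbb E\left[\frac{\partial\log f}{\partial\boldsymbol\eta}\frac{\partial\log f}{\partial\boldsymbol\eta^T}\right],$$

with expectations under the true law. The bounds for $\mathrm{vec}(\mathbf R)$ are

$$\mathbf{MCRB}=\tfrac1K\mathbf J\boldsymbol\Gamma^{-1}\boldsymbol\Upsilon\boldsymbol\Gamma^{-1}\mathbf J^H,\qquad
\mathbf{CRB}=\tfrac1K\mathbf J\boldsymbol\Upsilon^{-1}\mathbf J^H,\tag{2}$$

the second being used when the model is matched. These are the constrained bounds of [5], [15] used in [1]: write $\boldsymbol\theta=\boldsymbol\theta_0+\mathbf U\boldsymbol\eta$, where the columns of $\mathbf U$ form an orthonormal basis of the null space of the constraint gradient.

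An invertible linear change of $\boldsymbol\eta$ leaves (2) unchanged. When $\mathbf J$ has full column rank, we may therefore take its columns to be any basis of their real span.

## III. The Estimator

### A. Step 1: Unstructured M-estimation

The initial estimate solves

$$\widehat{\mathbf R}=\frac1K\sum_{k=1}^K u\big(\mathbf y_k^H\widehat{\mathbf R}^{-1}\mathbf y_k\big)\mathbf y_k\mathbf y_k^H .$$

As in [1], the function $u$ satisfies Maronna's conditions [16]. It is nonnegative, continuous and nonincreasing on $[0,\infty)$. The function $\psi(s)=su(s)$ is nondecreasing, has a finite supremum larger than $m$, and is strictly increasing while below that supremum. The two monotonicity conditions make $\psi$ locally Lipschitz, with $0\le s\psi'(s)\le\psi(s)$ almost everywhere.

Let $\sigma$ be the unique solution of $\mathbb E[\psi(\sigma Q)]=m$, and set

$$q=\sigma Q,\qquad \mathbf R_c=\sigma^{-1}\mathbf R_e,\qquad a_1=\frac{\mathbb E[\psi(q)^2]}{m(m+1)},\qquad a_2=\frac{\mathbb E[q\psi'(q)]}{m},$$

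with $a_2>0$ as in [1]. By [3, Theorem 9], $\sqrt K(\widehat{\mathbf R}-\mathbf R_c)$ converges in law to a centered Gaussian Hermitian matrix, whose vectorization has covariance

$$\sigma^{-2}\big(\sigma_1\mathbf W_{\mathbf R_e}+\sigma_2\mathbf r_e\mathbf r_e^H\big),\tag{3}$$

where

$$\sigma_1=\frac{a_1(m+1)^2}{(a_2+m)^2},\qquad \sigma_1+m\sigma_2=\frac{(m+1)a_1-m}{a_2^2}.\tag{4}$$

This value of $\sigma_2$ agrees with the one printed after [1, (13)], because $(m+1)^2a_2^2-m(a_2-1)(m+(m+2)a_2)=(a_2+m)^2$.

### B. Steps 2 and 3: Fitting and Reweighting

For positive definite $\mathbf G$, let $\|\mathbf X\|_{\mathbf G}^2=\mathrm{Tr}(\mathbf G^{-1}\mathbf X\mathbf G^{-1}\mathbf X)$. The remaining steps of [1, Algorithm 1] form a single recursion:

$$\widehat{\mathbf R}_0=\mathbf I,\qquad \widehat{\mathbf R}_i\in\arg\min_{\mathbf S\in\mathcal M}\|\widehat{\mathbf R}-\mathbf S\|_{\widehat{\mathbf R}_{i-1}}\quad(i\ge1).\tag{5}$$

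In the notation of [1], $\widehat{\mathbf R}_1$ is $\widehat{\mathbf R}_{\rm int}$, $\widehat{\mathbf R}_2$ is $\widehat{\mathbf R}_{\rm KPr}$, and the later iterates are $\widehat{\mathbf R}_{\text{R-KPr}}$.

The set $\mathcal M$ is closed, since bounded products have bounded factors once these are rescaled to equal norms. Minimizers thus exist whenever the weight is positive definite, and any measurable choice is allowed. If a weight is not positive definite, the later iterates may be defined arbitrarily. Proposition 1 implies that the probability of this event tends to zero.

## IV. Asymptotic Behavior of the Estimator

### A. Whitened Coordinates

Apply $\mathbf y\mapsto\mathbf R_c^{-1/2}\mathbf y$ to the data and $\mathbf X\mapsto\mathbf R_c^{-1/2}\mathbf X\mathbf R_c^{-1/2}$ to scatter matrices and weights. Since $\mathbf R_c^{-1/2}$ is a KP, the model keeps its form, and the new spaces $\mathcal A$ and $\mathcal B$ contain the identity. The target becomes $\mathbf I$. Recursion (5) is unchanged, except that it starts from $\mathbf R_c^{-1}$.

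We keep the same letters for the whitened spaces and estimates. The matrices $\mathbf P_A,\mathbf P_B$ and all quantities with subscript $e$ or $c$ retain their original meaning. Covariances and bounds both return to the original coordinates by

$$\boldsymbol\Sigma\mapsto\mathbf L\boldsymbol\Sigma\mathbf L,\qquad\mathbf L=\mathbf W_{\mathbf R_c}^{1/2}.$$

Let $\mathcal T=\mathcal A\otimes\mathbf I+\mathbf I\otimes\mathcal B$, and let $\mathcal A_0,\mathcal B_0$ be the traceless subspaces of $\mathcal A,\mathcal B$. The inner product of $\mathbf X\otimes\mathbf I$ and $\mathbf I\otimes\mathbf Y$ is $\mathrm{Tr}(\mathbf X)\mathrm{Tr}(\mathbf Y)$, so

$$\mathcal T=\mathbb R\mathbf I\ \oplus\ (\mathcal A_0\otimes\mathbf I)\ \oplus\ (\mathbf I\otimes\mathcal B_0)$$

is an orthogonal sum. Hence $\mathcal T$ has dimension $d=n_A+n_B-1$, and its orthogonal projector is

$$\boldsymbol\Pi=\boldsymbol\Pi_A+\boldsymbol\Pi_B-\boldsymbol\Pi_I,\tag{6}$$

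where the three terms project onto $\mathcal A\otimes\mathbf I$, $\mathbf I\otimes\mathcal B$ and $\mathbb R\mathbf I$.

Fix an orthonormal basis $\mathbf E_1,\dots,\mathbf E_{m^2}$ of the Hermitian matrices such that $\mathbf E_1=\mathbf I/\sqrt m$ and $\mathbf E_1,\dots,\mathbf E_d$ span $\mathcal T$. Write $\mathbf e_j=\mathrm{vec}(\mathbf E_j)$.

### B. The Fit as a Projection

**Proposition 1.** In whitened coordinates, let $\varepsilon=\|\widehat{\mathbf R}-\mathbf I\|$. If $\varepsilon$ is small enough, all iterates of (5) are positive definite, $\widehat{\mathbf R}_i-\mathbf I=O(\varepsilon)$ for $i\ge1$, and

$$\widehat{\mathbf R}_i-\mathbf I=\boldsymbol\Pi(\widehat{\mathbf R}-\mathbf I)+O(\varepsilon^2)\qquad\text{for } i\ge2.\tag{7}$$

The threshold and the constants depend only on the model and on $\mathbf R_c$, and not on $i$.

*Proof.* Write $\mathbf S=\widehat{\mathbf R}_i$ and $\mathbf G=\widehat{\mathbf R}_{i-1}$. Let $\kappa$ be the larger of $2$ and the condition number of $\mathbf R_c$, and take $(1+\kappa)\varepsilon\le1/3$. Suppose that $\mathbf G$ is positive definite with condition number at most $\kappa$, as it is for $i=1$. Since $\mathbf I\in\mathcal M$,

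$$\|\widehat{\mathbf R}-\mathbf S\|\le\lambda_{\max}(\mathbf G)\|\widehat{\mathbf R}-\mathbf S\|_{\mathbf G}\le\lambda_{\max}(\mathbf G)\|\widehat{\mathbf R}-\mathbf I\|_{\mathbf G}\le\kappa\varepsilon .$$

Thus $\|\mathbf S-\mathbf I\|\le(1+\kappa)\varepsilon\le1/3$, and $\mathbf S$ is positive definite with condition number at most $2$. By induction, these bounds hold for every $i\ge1$.

Now let $i\ge2$, so that $\mathbf G=\mathbf I+O(\varepsilon)$. By (1), we can write $\mathbf S=\mathbf A\otimes\mathbf B$ with both factors equal to $\mathbf I+O(\varepsilon)$. In the identity

$$\mathbf S-\mathbf I=(\mathbf A-\mathbf I)\otimes\mathbf I+\mathbf I\otimes(\mathbf B-\mathbf I)+(\mathbf A-\mathbf I)\otimes(\mathbf B-\mathbf I),$$

the first two terms lie in $\mathcal T$ and the third is $O(\varepsilon^2)$. Therefore

$$\mathbf S-\mathbf I=\boldsymbol\Pi(\mathbf S-\mathbf I)+O(\varepsilon^2).\tag{8}$$

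Take $\mathbf D=\mathbf X\otimes\mathbf B$ or $\mathbf D=\mathbf A\otimes\mathbf Y$, with $\mathbf X\in\mathcal A$ and $\mathbf Y\in\mathcal B$ of unit norm. The line $\mathbf S+\mathbb R\mathbf D$ lies in $\mathcal M$. By minimality, $\widehat{\mathbf R}-\mathbf S$ is orthogonal to $\mathbf G^{-1}\mathbf D\mathbf G^{-1}$, which is within $O(\varepsilon)$ of $\mathbf X\otimes\mathbf I$ or $\mathbf I\otimes\mathbf Y$. These last matrices span $\mathcal T$, and $\widehat{\mathbf R}-\mathbf S=O(\varepsilon)$. It follows that $\boldsymbol\Pi(\widehat{\mathbf R}-\mathbf S)=O(\varepsilon^2)$. Together with (8), this gives (7). ∎

### C. Limit Law

Let $\mathcal P$ be the permutation matrix with $\mathrm{vec}(\mathbf A\otimes\mathbf B)=\mathcal P(\mathrm{vec}(\mathbf B)\otimes\mathrm{vec}(\mathbf A))$. Put $\mathbf F_A=\mathbf P_A^H\mathbf W_{\mathbf A_e}^{-1}\mathbf P_A$, $\mathbf F_B=\mathbf P_B^H\mathbf W_{\mathbf B_e}^{-1}\mathbf P_B$, and

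$$\mathbf M_A=\tfrac1p\mathcal P\big(\mathbf b_e\mathbf b_e^H\otimes\mathbf P_A\mathbf F_A^{-1}\mathbf P_A^H\big)\mathcal P^H,\qquad
\mathbf M_B=\tfrac1n\mathcal P\big(\mathbf P_B\mathbf F_B^{-1}\mathbf P_B^H\otimes\mathbf a_e\mathbf a_e^H\big)\mathcal P^H.$$

**Theorem 1** (cf. [1, Theorems 1, 2 and Corollary 1])**.** Under the assumptions of Sections II and III, let $i\ge2$ be any index, possibly depending on $K$ and on the data. Then $\widehat{\mathbf R}_i\to\mathbf R_c$ in probability, the parameters normalized by (C) converge in probability to those of $\mathbf R_c$, and

$$\sqrt K\,\mathrm{vec}(\widehat{\mathbf R}_i-\mathbf R_c)\xrightarrow{\mathcal L}\mathcal{GCN}(\mathbf 0,\boldsymbol\Xi,\boldsymbol\Xi\mathbf K_{m,m}),$$

where

$$\boldsymbol\Xi=\sigma^{-2}\Big(\sigma_1(\mathbf M_A+\mathbf M_B)+\big(\sigma_2-\tfrac{\sigma_1}{m}\big)\mathbf r_e\mathbf r_e^H\Big).\tag{9}$$

*Proof.* After whitening, (3) becomes $\sigma_1\mathbf I+m\sigma_2\mathbf e_1\mathbf e_1^H$. Thus $\sqrt K(\widehat{\mathbf R}-\mathbf I)$ tends in law to $\sum_j\xi_j\mathbf E_j$, where the $\xi_j$ are independent centered real Gaussian variables with variances

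$$\lambda_1=\sigma_1+m\sigma_2,\qquad\lambda_j=\sigma_1\quad(j\ge2).$$

In particular, $\sqrt K\varepsilon^2\to0$ in probability. By (7), $\sqrt K(\widehat{\mathbf R}_i-\mathbf I)$ tends in law to the truncated sum $\sum_{j\le d}\xi_j\mathbf E_j$, whose covariance is

$$\sum_{j\le d}\lambda_j\mathbf e_j\mathbf e_j^H=\sigma_1\boldsymbol\Pi+m\sigma_2\boldsymbol\Pi_I.\tag{10}$$

Consistency follows, and it passes to the parameters by (1). The pseudo-covariance has the stated form because $\mathrm{vec}(\mathbf X)^T=\mathrm{vec}(\mathbf X)^H\mathbf K_{m,m}$ for Hermitian $\mathbf X$.

It remains to undo the whitening. Suppose that the columns of $\mathbf N$ are a vectorized basis of a subspace in the original coordinates. The usual projector formula, applied to $\mathbf L^{-1}\mathbf N$, shows that the projector $\boldsymbol\Pi_N$ onto the whitened subspace satisfies

$$\mathbf L\boldsymbol\Pi_N\mathbf L=\sigma^{-2}\mathbf N(\mathbf N^H\mathbf W_{\mathbf R_e}^{-1}\mathbf N)^{-1}\mathbf N^H.$$

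For the three projectors in (6), take $\mathbf N=\mathcal P(\mathbf b_e\otimes\mathbf P_A)$, $\mathcal P(\mathbf P_B\otimes\mathbf a_e)$ and $\mathbf r_e$. Since the trace of a KP is the product of the traces, the matrices $\mathbf N^H\mathbf W_{\mathbf R_e}^{-1}\mathbf N$ are $p\mathbf F_A$, $n\mathbf F_B$ and $m$. Hence

$$\mathbf L\boldsymbol\Pi_A\mathbf L=\frac{\mathbf M_A}{\sigma^2},\qquad
\mathbf L\boldsymbol\Pi_B\mathbf L=\frac{\mathbf M_B}{\sigma^2},\qquad
\mathbf L\boldsymbol\Pi_I\mathbf L=\frac{\mathbf r_e\mathbf r_e^H}{m\sigma^2}.\tag{11}$$

Combining (6), (10) and (11) gives (9). ∎

**Remark.** *Since $\mathbf r_e=\mathcal P(\mathbf b_e\otimes\mathbf a_e)$, formula (9) is exactly [1, (18)]. That paper treats a fixed finite number of iterations. The uniformity in (7) allows any stopping rule with $i\ge2$, whether or not the iterates converge.*

## V. Statistical Efficiency of the Estimator

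In this section, $g_{\rm mod}$ is positive and $u=\rho'$, where $\rho=-\log g_{\rm mod}$. A whitened observation is $\sqrt q\,\mathbf v$. Up to a constant, its assumed log-likelihood is

$$\ell(\mathbf R)=-\log|\mathbf R|-\rho\big(q\,\mathbf v^H\mathbf R^{-1}\mathbf v\big).\tag{12}$$

The vector $(|v_j|^2)_j$ is uniform on the simplex, so $\mathbb E|v_j|^2=1/m$ and $\mathbb E[|v_j|^2|v_k|^2]=(1+\delta_{jk})/(m(m+1))$. Diagonalizing a Hermitian $\mathbf X$ then gives

$$\mathbb E[\mathbf v^H\mathbf X\mathbf v]=\frac{\mathrm{Tr}\,\mathbf X}{m},\qquad
\mathbb E[(\mathbf v^H\mathbf X\mathbf v)^2]=\frac{\|\mathbf X\|^2+(\mathrm{Tr}\,\mathbf X)^2}{m(m+1)}.\tag{13}$$

We first locate the point at which the bound is evaluated. The argument is an elementary form of geodesic convexity [17].

**Proposition 2.** The pseudo-true scatter matrix is unique and equals $\mathbf R_c$.

*Proof.* Write a whitened positive definite matrix as $e^{\mathbf H}$, and put $t=\log(\mathbf v^He^{-\mathbf H}\mathbf v)$. The function $t\mapsto\rho(qe^t)$ has the nondecreasing derivative $\psi(qe^t)$, so

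$$\ell(\mathbf I)-\ell(e^{\mathbf H})\ge\mathrm{Tr}\,\mathbf H+\psi(q)\,t .$$

The right-hand side has mean $\mathrm{Tr}\,\mathbf H+m\,\mathbb E[t]$. Jensen's inequality gives $t\ge-\mathbf v^H\mathbf H\mathbf v$, almost surely strictly unless $\mathbf H$ is scalar. By (13), the mean is therefore nonnegative, and positive for nonscalar $\mathbf H$.

For $\mathbf H=\alpha\mathbf I$, the mean of the left-hand side has derivative $m-\mathbb E[\psi(qe^{-\alpha})]$, which vanishes only at $\alpha=0$. Thus $\mathbf H=\mathbf 0$ is the only minimizer. ∎

**Proposition 3.** Write $\ell(\mathbf I+\mathbf X)=\ell(\mathbf I)+s(\mathbf X)-\frac12h(\mathbf X)+o(\|\mathbf X\|^2)$, with $s$ linear and $h$ quadratic. For $\mathbf X=\sum_jx_j\mathbf E_j$,

$$\mathbb E[s(\mathbf X)]=0,\qquad\mathbb E[s(\mathbf X)^2]=\sum_j\beta_jx_j^2,\qquad\mathbb E[h(\mathbf X)]=\sum_j\gamma_jx_j^2,$$

where

$$\beta_1=(m+1)a_1-m,\quad\gamma_1=a_2,\qquad\beta_j=a_1,\quad\gamma_j=\frac{a_2+m}{m+1}\quad(j\ge2).\tag{14}$$

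*Proof.* Since $q$ has a density, $\rho$ is almost surely twice differentiable at $q$. Moreover, $q\rho'(q)=\psi(q)$ and $q^2\rho''(q)=q\psi'(q)-\psi(q)$. Expanding (12) with $(\mathbf I+\mathbf X)^{-1}=\mathbf I-\mathbf X+\mathbf X^2+O(\|\mathbf X\|^3)$ yields

$$s(\mathbf X)=\psi(q)\,\mathbf v^H\mathbf X\mathbf v-\mathrm{Tr}\,\mathbf X,$$

$$h(\mathbf X)=2\psi(q)\,\mathbf v^H\mathbf X^2\mathbf v-\|\mathbf X\|^2+\big(q\psi'(q)-\psi(q)\big)(\mathbf v^H\mathbf X\mathbf v)^2.$$

By independence, $\mathbb E[\psi(q)]=m$ and (13), we obtain $\mathbb E[s(\mathbf X)]=0$ and

$$\mathbb E[s(\mathbf X)^2]=a_1\|\mathbf X\|^2+(a_1-1)(\mathrm{Tr}\,\mathbf X)^2,$$

$$\mathbb E[h(\mathbf X)]=\|\mathbf X\|^2+\frac{a_2-1}{m+1}\big(\|\mathbf X\|^2+(\mathrm{Tr}\,\mathbf X)^2\big).$$

Finally, $\|\mathbf X\|^2=\sum_jx_j^2$ and $(\mathrm{Tr}\,\mathbf X)^2=mx_1^2$. ∎

**Theorem 2** (cf. [1, Theorem 3 and Propositions 1, 3])**.** Under the assumptions of Theorem 1, suppose that $u=-g_{\rm mod}'/g_{\rm mod}$. Then $\boldsymbol\Xi=K\,\mathbf{MCRB}$. If moreover $g_{\rm mod}=g$, then $\sigma=1$ and $\boldsymbol\Xi=K\,\mathbf{CRB}$. The estimator is thus asymptotically efficient in the misspecified and in the usual sense, respectively.

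*Proof.* By Proposition 2, the bounds are evaluated at $\mathbf R_c=\mathbf A_c\otimes\mathbf B_c$, with factors normalized by (C). The derivative of the parameterization sends $(\mathbf X,\mathbf Y)$, with $\mathrm{Tr}\,\mathbf X=0$, to $\mathbf X\otimes\mathbf B_c+\mathbf A_c\otimes\mathbf Y$. The trace condition does not reduce its range, because a multiple of $\mathbf A_c$ in $\mathbf X$ can be absorbed into $\mathbf Y$.

After whitening, this range is $\mathcal T$, whose dimension $d$ is the number of free parameters. We may therefore choose $\boldsymbol\eta$ so that

$$\mathbf R(\boldsymbol\eta)=\mathbf I+\sum_{j\le d}\eta_j\mathbf E_j+\text{(a quadratic term)}.$$

The quadratic term enters the Hessian only through $s$, which has mean zero. By Proposition 3, $\boldsymbol\Upsilon=\mathrm{diag}(\beta_1,\dots,\beta_d)$ and $\boldsymbol\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$. The whitened bound is then

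$$K\,\mathbf{MCRB}=\sum_{j\le d}\frac{\beta_j}{\gamma_j^2}\,\mathbf e_j\mathbf e_j^H.$$

The two equations (4) say precisely that $\beta_j/\gamma_j^2=\lambda_j$. Hence this matrix is (10).

If $g_{\rm mod}=g$, the divergence vanishes at $\mathbf R_e$, so Proposition 2 gives $\sigma=1$. The two bounds in (2) then coincide by the information identity $\boldsymbol\Gamma=\boldsymbol\Upsilon$. To check this identity here, let $\varphi(t)=t^mg(t)\psi(t)$, so that

$$\varphi'(t)=t^{m-1}g(t)\big(m\psi(t)-\psi(t)^2+t\psi'(t)\big).$$

Both $\varphi'$ and $\varphi(t)/t$ are integrable on $(0,\infty)$, so $\varphi$ tends to zero at both ends. Integration gives $(m+1)a_1=m+a_2$, which means that $\beta_j=\gamma_j$ for all $j$. ∎

**Remark.** *Boundedness of $\psi$ served only to obtain (3) and integrability. Both theorems therefore also hold for the sample covariance matrix, $u\equiv1$, when $\mathbb E[Q^2]<\infty$. In that case, (3) follows from the central limit theorem and (13).*

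## VI. Estimation of the Shape Matrix

### A. Model and Algorithm

The normalized observations $\mathbf z_k=\mathbf y_k/\|\mathbf y_k\|$ follow the Complex Angular Elliptical (CAE) law, whose density on the sphere is proportional to $|\mathbf R_e|^{-1}(\mathbf z^H\mathbf R_e^{-1}\mathbf z)^{-m}$. The scale is lost, so (C) is replaced by

$$\text{(C1)}\qquad\mathrm{Tr}(\mathbf A)=n,\qquad\mathrm{Tr}(\mathbf B)=p.$$

We normalize $\mathbf A_e,\mathbf B_e$ accordingly and put $\sigma=1$. The shape matrix is then $\mathbf V_e=\mathbf R_e=\mathbf R_c$.

Step 1 now maximizes the CAE likelihood over positive definite matrices of trace $m$. As in [1], the search runs either over all such matrices, which gives Tyler's estimate [18], or over those that are KPs with unconstrained factors [19]. Call the result $\widehat{\mathbf V}$. Recursion (5) is applied to $\widehat{\mathbf R}=\widehat{\mathbf V}$, and the output is $\widehat{\mathbf V}_i=m\widehat{\mathbf R}_i/\mathrm{Tr}(\widehat{\mathbf R}_i)$. The derivative of this normalization at $\mathbf V_e$ is

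$$\boldsymbol\Psi=\mathbf I-\tfrac1m\mathbf r_e\mathrm{vec}(\mathbf I)^T.$$

### B. Asymptotic Analysis

**Theorem 3** (cf. [1, Theorem 4 and Proposition 4])**.** Under the CAE model above, for either choice of Step 1 and any index $i\ge2$, possibly data-dependent, $\widehat{\mathbf V}_i$ is consistent and

$$\sqrt K\,\mathrm{vec}(\widehat{\mathbf V}_i-\mathbf V_e)\xrightarrow{\mathcal L}\mathcal{GCN}(\mathbf 0,\boldsymbol\Xi_V,\boldsymbol\Xi_V\mathbf K_{m,m}),$$

where

$$\boldsymbol\Xi_V=\frac{m+1}{m}\boldsymbol\Psi(\mathbf M_A+\mathbf M_B)\boldsymbol\Psi^H.\tag{15}$$

Moreover, $\boldsymbol\Xi_V/K$ is the CRB of the CAE model under (C1).

*Proof.* Up to a term free of the parameter, the whitened log-likelihood is (12) with $\rho(t)=m\log t$. The calculation of Proposition 3 applies with $\psi\equiv m$, $a_1=m/(m+1)$ and $a_2=0$. It gives

$$\beta_1=\gamma_1=0,\qquad\beta_j=\gamma_j=\omega:=\frac m{m+1}\quad(j\ge2).\tag{16}$$

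The whitened derivative $\boldsymbol\Phi=\mathbf L^{-1}\boldsymbol\Psi\mathbf L$ changes each Hermitian matrix by a real multiple of $\mathbf I$, and its kernel is $\mathbb R\mathbf I$. In particular, $\boldsymbol\Phi\boldsymbol\Pi\boldsymbol\Phi=\boldsymbol\Phi\boldsymbol\Pi$.

By Lemma 1 in the Appendix, the whitened $\widehat{\mathbf V}$ is the normalization of $e^{\widehat{\mathbf H}}$, where $\widehat{\mathbf H}=O_P(K^{-1/2})$ is traceless. Thus $\widehat{\mathbf V}-\mathbf I=\boldsymbol\Phi\widehat{\mathbf H}+O_P(1/K)$. Applying (7) and normalizing again gives

$$\widehat{\mathbf V}_i-\mathbf I=\boldsymbol\Phi\boldsymbol\Pi\widehat{\mathbf H}+O_P(1/K).$$

By the same lemma, $\sqrt K(\widehat{\mathbf V}_i-\mathbf I)$ has a centered Gaussian limit with covariance

$$\omega^{-1}\sum_{j=2}^d(\boldsymbol\Phi\mathbf e_j)(\boldsymbol\Phi\mathbf e_j)^H=\omega^{-1}\boldsymbol\Phi\boldsymbol\Pi\boldsymbol\Phi^H.\tag{17}$$

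In the original coordinates this is (15), by (6), (11) and $\boldsymbol\Psi\mathbf r_e=\mathbf 0$.

For the bound, observe that

$$\boldsymbol\Psi(\mathbf X\otimes\mathbf B_e+\mathbf A_e\otimes\mathbf Y)=\Big(\mathbf X-\tfrac{\mathrm{Tr}\,\mathbf X}{n}\mathbf A_e\Big)\otimes\mathbf B_e+\mathbf A_e\otimes\Big(\mathbf Y-\tfrac{\mathrm{Tr}\,\mathbf Y}{p}\mathbf B_e\Big).\tag{18}$$

The whitened Jacobian under (C1) therefore has range $\boldsymbol\Phi\mathcal T$. There are $d-1$ free parameters, so we may take its columns to be $\boldsymbol\Phi\mathbf e_2,\dots,\boldsymbol\Phi\mathbf e_d$. These differ from $\mathbf e_2,\dots,\mathbf e_d$ by multiples of $\mathbf e_1$. By (16), $\boldsymbol\Upsilon=\omega\mathbf I_{d-1}$, and the whitened $K\,\mathbf{CRB}$ equals (17). ∎

**Remark.** *By (18), the effect of $\boldsymbol\Psi$ in (15) is to replace $\mathbf P_A$ by $\mathbf P_A-\mathbf a_e\mathrm{vec}(\mathbf I_n)^T\mathbf P_A/n$ in $\mathbf M_A$, with $\mathbf F_A$ unchanged, and similarly in $\mathbf M_B$. Multiplying out and dividing by $K$ gives [1, (29)].*

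## VII. Conclusion

We have reproved the consistency, limit law and efficiency results of [1], including the closed forms of the bounds. To first order, the algorithm projects the initial error onto $\mathcal T$. Elliptical symmetry distinguishes only the direction of the identity from its orthogonal complement, and this direction belongs to $\mathcal T$. Each retained coordinate therefore keeps its variance. When Step 1 derives from the assumed likelihood, that variance is already the one the bound prescribes.

## Appendix: The Initial Shape Estimates

The following lemma treats both choices of Step 1 in Section VI. Localizing a minimizer by convexity is a standard device; see [20].

Let $\mathcal S$ be the space of all traceless Hermitian matrices in Tyler's case. In the KP case, let it consist of the matrices $\mathbf X\otimes\mathbf I+\mathbf I\otimes\mathbf Y$ with $\mathbf X,\mathbf Y$ traceless and Hermitian. In both cases, $\mathcal S$ contains $\mathbf E_2,\dots,\mathbf E_d$.

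**Lemma 1.** *With probability tending to one, $\widehat{\mathbf V}$ exists, and its whitened version is a positive multiple of $e^{\widehat{\mathbf H}}$ with $\widehat{\mathbf H}\in\mathcal S$. Moreover, $\sqrt K\,\widehat{\mathbf H}$ tends in law to the centered Gaussian distribution on $\mathcal S$ with covariance $\omega^{-1}\mathrm{Id}$.*

*Proof.* The likelihood is invariant under scaling, and whitening preserves each search set up to scale. The representatives of determinant one are the matrices $e^{\mathbf H}$ with $\mathbf H\in\mathcal S$. Step 1 thus minimizes, over $\mathcal S$,

$$L_K(\mathbf H)=\frac mK\sum_{k=1}^K\log\big(\mathbf v_k^He^{-\mathbf H}\mathbf v_k\big).$$

By (16), the gradient of $m\log(\mathbf v^He^{-\mathbf H}\mathbf v)$ at $\mathbf 0$ has mean zero and covariance $\omega\,\mathrm{Id}$. Its Hessian is the form $h(\mathbf H)-s(\mathbf H^2)$, with mean $\omega\|\mathbf H\|^2$. Its third derivatives are bounded for $\|\mathbf H\|\le1$, uniformly in $\mathbf v$, by compactness. The central limit theorem, the law of large numbers and Taylor's formula give, uniformly on this ball,

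$$\nabla L_K(\mathbf H)=-\mathbf Z_K+\omega\mathbf H+o_P(1)\|\mathbf H\|+O(\|\mathbf H\|^2),\qquad
\sqrt K\,\mathbf Z_K\xrightarrow{\mathcal L}\mathcal N(\mathbf 0,\omega\,\mathrm{Id}).\tag{19}$$

Fix a sufficiently small $r>0$. By (19), with probability tending to one, the radial derivative of $L_K$ is positive on the whole sphere $\|\mathbf H\|=r$. Along a ray from the origin, each logarithm in $L_K$ is that of a nonnegative combination of exponentials, and hence is convex. So $L_K$ increases along every ray beyond radius $r$. Its minimizers therefore exist and lie inside that sphere.

Since $r$ is arbitrarily small, $\widehat{\mathbf H}=o_P(1)$. Setting the gradient (19) to zero gives $\omega\widehat{\mathbf H}+o_P(1)\|\widehat{\mathbf H}\|=\mathbf Z_K$. Hence $\widehat{\mathbf H}=\omega^{-1}\mathbf Z_K+o_P(K^{-1/2})$. ∎
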